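\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}
\newcommand{\estab}{\epsilon_{\mathrm{stab}}}
\newcommand{\econst}{\epsilon_{\mathrm{const}}}
\newcommand{\eavg}{\epsilon_{\mathrm{avg}}}
\newcommand{\elearn}{\epsilon_{\mathrm{learn}}}

\title{Beyond Gradient Descent: The Optimal Output Stability\\ of Symmetric Deterministic Algorithms}
\author{Claude}
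\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On smooth losses, a symmetric deterministic algorithm learns if its optimization error and its expected output stability $\E\|A(S)-A(S^{(i)})\|^2$ are both small. We determine how small the second quantity can be when the first is at most $\epsilon$. For every bounded smooth loss on a bounded convex subset of a Hilbert space, three thresholds split the range of $\epsilon$ into four intervals. On them, the optimal stability with $n$ examples is $0$, $\Theta(n^{-2})$, $\widetilde\Theta(n^{-1})$ and $\Theta(1)$. The rate $n^{-2}$, familiar from full-batch gradient descent, is available at the accuracies that can be reached by averaging independently trained models. The rate $\widetilde O(n^{-1})$ is available at the accuracies that can be learned at all, so the sufficient condition above is also necessary. The main step is a noise stability theorem for the minimizer of many affine functions with bounded integer coefficients. It gives every learnable problem a symmetric deterministic learner whose output is, with high probability, \emph{unchanged} when $n/\operatorname{polylog}(n)$ examples are resampled. The logarithms disappear in finite dimension, or if the algorithm may use the order of the data. In general, we prove that a factor $\log n$ is unavoidable.
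\end{abstract}

\noindent\textbf{Keywords:} Output Stability, Symmetric Algorithms, Learnability, Smooth Nonconvex Losses

\section{Introduction}
Algorithmic stability bounds the generalization error by the effect of replacing one training example~\cite{BE,HRS}. For smooth losses it is natural to measure this effect by the expected squared distance between the two outputs~\cite{LY}. Nikolakakis, Haddadpour, Karbasi and Kalogerias~\cite{NHKK} base their analysis of full-batch Gradient Descent (GD) on this quantity, the \emph{expected output stability}. They first show that any symmetric deterministic algorithm generalizes if its output is stable and its optimization error is small. They then verify both properties for GD, and take the results as evidence that training need not be stochastic.

For convex losses, their bounds reach any fixed accuracy with stability of order $n^{-2}$. For nonconvex losses, their stability bound after $T$ steps is of order $T^{2c}\log(T)/n^2$, where $c$ depends on the step sizes. As $T$ grows with $n$, this passes through every power of $n$ between $n^{-2}$ and $1$. These are bounds for one algorithm, and they do not say what the problem itself permits. We ask the following question: \emph{how stable can a symmetric deterministic algorithm be, if it must minimize the empirical risk to a given accuracy?}

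Table~\ref{tab} gives the answer for every bounded smooth problem. Away from three threshold accuracies, no intermediate power of $n$ is ever optimal.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c||c||c||c|}
\hline
\multicolumn{4}{|c|}{Optimal Output Stability of Symmetric Deterministic Algorithms}\\ \hline
Optimization error & Excess risk $\epsilon$ is reached by & Hilbert space & $\mathbb R^d$\\ \hline\hline
$\epsilon>\econst$ & a fixed model & $0$ & $0$\\ \hline
$\eavg<\epsilon<\econst$ & model averaging & $\Theta(n^{-2})$ & $\Theta(n^{-2})$\\ \hline
$\elearn<\epsilon<\eavg$ & some learner & $\widetilde\Theta(n^{-1})$ & $\Theta(n^{-1})$\\ \hline
$\epsilon<\elearn$ & no learner & $\Theta(1)$ & does not occur\\ \hline
\end{tabular}
\caption{Rates for a fixed problem and a fixed $\epsilon$, in the worst case over distributions. The thresholds appear in Definition~\ref{def:thr}. The notation $\widetilde\Theta$ hides a power of $\log n$, which cannot be removed entirely (Theorem~\ref{thm:log}).}\label{tab}
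\end{table}

The difficult entry is the upper bound in the third row. The usual way to stabilize a learner is to run it on a small subsample, but a symmetric deterministic algorithm can choose a subsample neither by position nor at random. Averaging over all subsamples restores symmetry, but on a nonconvex loss the average of good models can be bad. We construct a learner that returns the \emph{same} model on almost all large subsamples, so that averaging does no harm.

\section{Related Work and Contributions}
Shalev-Shwartz et al.~\cite{SSSS} proved that a problem is learnable if and only if it has an asymptotic empirical risk minimizer whose \emph{loss} is stable. Their replace-one stable rules use an initial segment of the sample or are randomized. Stability of the \emph{output}~\cite{LLNT,LY,NHKK} is a stronger requirement, since distant models can have the same loss. We show that it can be obtained for every learnable problem together with symmetry and determinism, and we find its optimal exponent.

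Soloff, Barber and Willett~\cite{SBW} showed that bagging gives any bounded Hilbert-valued algorithm mean-square stability $O(1/n)$; see also~\cite{BS}. That guarantee does not control the accuracy of the average under a nonconvex loss. Chen, Jin and Yu~\cite{CJY} studied the trade-off between stability and accuracy in convex optimization. Chakraborty, Luo and Barber~\cite{CLB} studied it for mean estimation and regression under squared error, where an estimator can be symmetrized at no cost. Our classification covers all bounded smooth losses. It also shows that without convexity symmetry can cost a factor $\log n$, and determinism a factor $n$.

For empirical risk minimization (ERM) over Donsker classes, Caponnetto and Rakhlin~\cite{CR} proved that the $o(n^{-1/2})$-minimizers are close to each other in $L_2$. This gives approximate stability under $o(\sqrt n)$ replacements. Rubinstein and Simma~\cite{RS} studied single replacements for finite classes with several risk minimizers. For two hypotheses, stability under many replacements is Peres's theorem on weighted majority~\cite{Peres}. Applied to each pair among $M$ hypotheses, that theorem loses a factor polynomial in $M$. For bounded integer losses we lose only a factor polylogarithmic in $M$ and $n$. This yields exact equality of the outputs under $n/\operatorname{polylog}(n)$ replacements, with no uniform convergence assumption.

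We borrow several ideas. Running a learner on the empirical distribution to obtain a short list of candidates is the approximate compression of David, Moran and Yehudayoff~\cite{DMY}. We pass from pivotal coordinates to noise stability by Talagrand's inequality~\cite{Tal} and a random restriction, as in~\cite{EKLM}. The Ramsey reduction in our logarithmic lower bound follows the lower bounds for thresholds in~\cite{ALMM,LM}. Topological obstructions to deterministic stability, and the use of a shared random seed to avoid them, are known from replicable learning~\cite{CMY,ILPS}.

\section{Problem Statement}
Let $\W$ be a nonempty closed convex subset of the unit ball of a separable Hilbert space. Let $f(w,z)$ be the loss of $w\in\W$ on an example $z\in\Z$. For a distribution $\D$ on $\Z$ and an i.i.d.\ sample $S=(z_1,\dots,z_n)$, write
\[
R(w)\triangleq\E_{z\sim\D}f(w,z),\qquad R_S(w)\triangleq\frac1n\sum_{i=1}^nf(w,z_i),
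\]
and let $R^*$ and $R_S^*$ be their infima over $\W$. Losses and algorithms are measurable. Every supremum over $\D$ ranges over all distributions on $\Z$.

\begin{assumption}[Bounded Smooth Loss]
For every $z$, the function $f(\cdot,z)$ maps $\W$ to $[0,1]$. On $\W$, its gradient is $\beta$-Lipschitz and has norm at most $G$.
\end{assumption}

This assumption holds throughout. If the loss is non-negative and $\beta$-smooth on the whole space, as in~\cite{NHKK}, then the gradient bound follows from $f\le1$, with $G=\sqrt{2\beta}$.

For $J\subseteq[n]$, let $S^J$ be $S$ with the examples in $J$ replaced by independent copies, and let $S^{(i)}=S^{\{i\}}$. The optimization error and the expected output stability of $A:\Z^n\to\W$ are
\[
\eopt\triangleq\E[R_S(A(S))-R_S^*],\qquad \estab\triangleq\frac1n\sum_{i=1}^n\E\|A(S)-A(S^{(i)})\|^2 .
\]
An algorithm is symmetric if permuting $S$ does not affect $A(S)$. In that case the $n$ terms of $\estab$ are equal, and the definition is that of~\cite{NHKK}. Algorithms are deterministic unless stated otherwise.

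\begin{definition}[Optimal Output Stability]
For $\epsilon>0$, let $\sigma_n(\epsilon)$ be the infimum of $\sup_\D\estab$ over symmetric algorithms $A:\Z^n\to\W$ with $\sup_\D\eopt\le\epsilon$.
\end{definition}

Returning the first $\epsilon$-minimizer of $R_S$ in a dense sequence shows that $\sigma_n(\epsilon)\le4$. The next definition makes no reference to stability.

\begin{definition}[Accuracy Thresholds]\label{def:thr}
With $B$ ranging over all maps $\Z^m\to\W$ for all $m\ge1$, and with $S\sim\D^m$, define
\begin{align*}
\econst&\triangleq\inf_{w\in\W}\ \sup_\D\ \big(R(w)-R^*\big),\\
\eavg&\triangleq\inf_B\ \sup_\D\ \big(R(\E[B(S)])-R^*\big),\\
\elearn&\triangleq\inf_B\ \sup_\D\ \big(\E[R(B(S))]-R^*\big).
\end{align*}
The problem is \textup{learnable} if $\elearn=0$.
\end{definition}

The last two thresholds differ only in the order of $R$ and $\E$. The average of $k$ independent runs of $B$ is within $1/\sqrt k$ of $\E[B(S)]$ in expectation, and $B$ may be constant. Hence
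\[
0\le\elearn\le\eavg\le\econst\le1 .
\]
Convex Lipschitz problems are learnable~\cite{SSSS}, so Jensen's inequality gives $\eavg=0$ for convex losses.

\section{The Four Rates of Symmetric Algorithms}
The following theorem is our main result.

\begin{theorem}[Optimal Output Stability]\label{thm:main}
Fix the problem and $\epsilon>0$. There are $c,C>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] If $\epsilon>\econst$, then $\sigma_n(\epsilon)=0$.
\item[(b)] If $\eavg<\epsilon<\econst$, then $c/n^2\le\sigma_n(\epsilon)\le C/n^2$.
\item[(c)] If $\elearn<\epsilon<\eavg$, then $c/n\le\sigma_n(\epsilon)\le(\log n)^C/n$.
\item[(d)] If $\epsilon<\elearn$, then $c\le\sigma_n(\epsilon)\le4$.
\end{enumerate}
The upper bound in (b) holds for every $\epsilon>\eavg$, and the one in (c) for every $\epsilon>\elearn$.
\end{theorem}

The proof appears in Appendix~\ref{app:main}, and its main step is Theorem~\ref{thm:erm} below. The lower bounds come from three inequalities that hold for every $n$.

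\begin{theorem}[Stability Lower Bounds]\label{thm:lower}
Suppose that $A:\Z^n\to\W$ has $\eopt\le\epsilon$ and $\estab\le\sigma$ for every $\D$. Then, whether or not $A$ is symmetric,
\[
\elearn\le\epsilon+G\sqrt\sigma,\qquad
\eavg\le\epsilon+G\sqrt\sigma+\frac{\beta n\sigma}{4},\qquad
\econst\le\epsilon+\pi Gn\sqrt{\frac\sigma2}.
\]
\end{theorem}

Together, the two theorems show that stability improves itself at an arbitrarily small cost in accuracy. A uniform guarantee $\estab=o(1)$ can be turned into $\widetilde O(1/n)$, and a uniform guarantee $\estab=o(1/n)$ into $O(n^{-2})$. Letting $\epsilon$ tend to zero slowly, we obtain a converse to the sufficient condition of~\cite[Theorem 3]{NHKK}.

\begin{corollary}[Output Stability Characterizes Learnability]
A problem is learnable if and only if there are symmetric deterministic algorithms $A_n$ with $\sup_\D\eopt\to0$ and $\sup_\D\estab\to0$. In that case they can be chosen with $\sup_\D\estab\le n^{-1+o(1)}$.
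\end{corollary}

\paragraph{Remark. (Full-Batch GD)} Run projected GD from a fixed point with step sizes $\eta_t$. The distance $\delta_t$ between the runs on $S$ and $S^{(i)}$ satisfies $\delta_{t+1}\le(1+\beta\eta_t)\delta_t+2G\eta_t/n$. Hence $\estab\le(2G/\beta n)^2\exp(2\beta\sum_t\eta_t)$. By Theorem~\ref{thm:lower}, GD cannot guarantee a fixed optimization error below $\eavg$ unless $\beta\sum_t\eta_t\ge\frac12\log n-O(1)$.

\section{The Rate $1/n$}
We first describe the algorithm behind Theorem~\ref{thm:main}(c). We then identify the roles of dimension, determinism and symmetry.

\subsection{Rounded ERM}
Fix $\epsilon>\elearn$. Choose $B:\Z^m\to\W$ and an integer $K\ge1$ such that
\begin{equation}\label{eq:B}
\sup_\D\big(\E[R(B(S))]-R^*\big)+\frac1K\le\epsilon .
\end{equation}
Since the loss is Lipschitz, we can choose $B$ with values in a countable dense set $\{w_1,w_2,\dots\}\subseteq\W$. The \emph{rounded ERM} is
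\[
\widehat W(S)\triangleq\arg\min\Big\{\sum_{i=1}^n\lfloor Kf(w,z_i)\rfloor\ :\ w=B(z_{i_1},\dots,z_{i_m}),\ \ i_1,\dots,i_m\in[n]\Big\},
\]
with ties resolved in favor of the $w_j$ of smallest index. It is symmetric and deterministic.

\begin{theorem}[Resampling Stability --- Rounded ERM]\label{thm:erm}
For every $S$ we have $R_S(\widehat W(S))-R_S^*\le\epsilon$. For every $\D$ and every $J\subseteq[n]$,
\[
\P\big(\widehat W(S)\ne\widehat W(S^J)\big)\le C_{K,m}\,(\log 2n)^{4^K+1}\sqrt{|J|/n}.
\]
\end{theorem}

The algorithm of Theorem~\ref{thm:main}(c) averages $\widehat W$ over all subsamples that omit $k=n/\operatorname{polylog}(n)$ examples. Averaging gives stability $1/k$, and Theorem~\ref{thm:erm} shows that nearly all of the averaged models coincide.

Theorem~\ref{thm:erm} follows from a result on the discrete cube. For $x\in\{0,1\}^n$, write $x^J$ for $x$ with the coordinates in $J$ flipped.

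\begin{theorem}[Noise Stability --- Minimum of Affine Functions]\label{thm:cube}
Consider $M$ candidates $h$, each with a score
\[
L_h(x)=b_h+\sum_{i=1}^nc_{h,i}x_i,\qquad b_h\in\mathbb R,\quad c_{h,i}\in\{0,1,\dots,K\}.
\]
Each candidate is \textup{available} on a subcube obtained by fixing a set $T_h$ of at most $m$ coordinates, and these subcubes cover $\{0,1\}^n$. Let $F(x)$ be the available candidate of smallest score, with ties resolved by a fixed order. If $x$ is uniform and $J$ is an independent uniform $k$-subset of $[n]$, then
\[
\P\big(F(x)\ne F(x^J)\big)\le C_K\,(1+m+\log M)^{2^K}\log(2n)\sqrt{k/n}.
\]
\end{theorem}

We prove both theorems in Appendix~\ref{app:cube}. The bound on the coefficients is essential, and it is the reason for rounding the loss. For example, the scores $h^2+2(n-h)\sum_ix_i$ with $h=0,\dots,n$ give $F(x)=\sum_ix_i$, which changes at every flip.

\subsection{Finite Dimension}
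In $\mathbb R^d$ the rates are exact, and the boundary between $n^{-2}$ and $n^{-1}$ is topological. Let $\mathcal R$ be the closure of the set of all population risks in the supremum norm on $\W$. For a randomized algorithm, we define $\estab$ using the same seed in both runs, and both errors include an expectation over the seed.

\begin{theorem}[Optimal Stability --- Finite Dimension]\label{thm:finite}
Let $\W\subset\mathbb R^d$.
\begin{enumerate}
\item[(a)] We have $\elearn=0$, and $\sigma_n(\epsilon)=\Theta(1/n)$ for $0<\epsilon<\eavg$.
\item[(b)] We have $\eavg=\inf_s\sup_{R\in\mathcal R}\big(R(s(R))-R^*\big)$, where $s:\mathcal R\to\W$ ranges over continuous maps.
\item[(c)] For every $\epsilon>0$, a symmetric randomized algorithm has $\sup_\D\eopt\le\epsilon$ and $\sup_\D\estab=O(n^{-2})$.
\end{enumerate}
\end{theorem}

The proof appears in Appendix~\ref{app:finite}. Thus randomness improves the rate of stability by a factor $n$ at every accuracy below $\eavg$.

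\paragraph{Remark. (Principal Components)} Let $\W$ be the unit ball of $\mathbb R^d$ with $d\ge2$, let $\Z$ be the unit sphere, and let $f(w,z)=1-\langle w,z\rangle^2$. Put $z_\theta=(\cos\theta,\sin\theta,0,\dots,0)$ and $R_\theta=f(\cdot,z_\theta)$, so that $R_0=R_\pi$. For any continuous $s$, the function $\theta\mapsto\langle s(R_\theta),z_\theta\rangle$ takes opposite values at $0$ and $\pi$, and therefore vanishes somewhere. Hence $\eavg=1$, and $\sigma_n(\epsilon)=\Theta(1/n)$ for all $\epsilon\in(0,1)$.

\subsection{The Price of Symmetry}
In infinite dimension a logarithmic factor is necessary, even when the risks converge uniformly. Let $\W$ be the unit ball of $\ell_2(\mathbb N)$, let $\Z=\mathbb N\times\{0,1\}$, and set
\begin{equation}\label{eq:thr}
f\big(w,(x,y)\big)=1-16\sum_{t\in\mathbb N}\Big(w_t-\frac34\Big)_+^2\,\one\big\{y=\one\{x\ge t\}\big\}.
\end{equation}
At most one coordinate of $w\in\W$ exceeds $3/4$, so the assumption holds with $G=8$ and $\beta=32$. The $t$-th basis vector has the loss of the threshold classifier $\one\{x\ge t\}$. Thresholds have VC dimension one, so $\E\sup_w|R(w)-R_S(w)|=O(n^{-1/2})$ and $\elearn=0$.

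\begin{theorem}[Optimal Stability --- The Role of Symmetry]\label{thm:log}
\leavevmode
\begin{enumerate}
\item[(a)] For every problem and every $\epsilon>\elearn$, there are deterministic algorithms, not necessarily symmetric, with $\sup_\D\eopt\le\epsilon$ and $\sup_\D\estab=O(1/n)$.
\item[(b)] For the loss \eqref{eq:thr}, there is $c>0$ such that $\sigma_n(10^{-3})\ge c\log(n)/n$ for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:log} in Appendix~\ref{app:log}.

\section{Conclusion}
We classified the optimal output stability of symmetric deterministic algorithms on bounded smooth losses. Its exponent depends only on whether the required accuracy is reached by a fixed model, by model averaging, by some learner, or not at all. In particular, output stability with a small optimization error is necessary for learnability as well as sufficient.

The classification concerns a fixed accuracy different from the three thresholds, and its algorithms are not designed to be efficient. In the third regime, the power of $\log n$ in our upper bound grows as $\epsilon$ approaches $\elearn$, while our lower bound has a single logarithm. We have not determined the optimal power.

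\appendix
\section{The Four Rates: Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:lower}}\label{app:main}
We use three standard facts. First, $\E R_S^*\le R^*$, and the generalization error equals $\frac1n\sum_i\E[f(A(S^{(i)}),z_i)-f(A(S),z_i)]$. Therefore
\begin{equation}\label{eq:excess}
\E R(A(S))-R^*\le\eopt+G\sqrt{\estab}.
\end{equation}
Second, for a $\W$-valued random variable $X$ with $\Var X\triangleq\E\|X-\E X\|^2$, smoothness gives
\begin{equation}\label{eq:jensen}
R(\E X)\le\E R(X)+\frac\beta2\Var X.
\end{equation}
This holds for every risk, including empirical ones. Third, the Efron--Stein inequality applied coordinatewise gives
\begin{equation}\label{eq:ES}
\E\|A(S)-A(S^J)\|^2=2\,\E\Var\big(A(S)\mid (z_i)_{i\notin J}\big)\le\sum_{i\in J}\E\|A(S)-A(S^{(i)})\|^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}
Take $B=A$ in Definition~\ref{def:thr}. The first inequality is \eqref{eq:excess}. By \eqref{eq:ES} with $J=[n]$ we have $\Var A(S)\le n\sigma/2$, so the second follows from \eqref{eq:excess} and \eqref{eq:jensen}.

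For the third we interpolate between two point masses; related two-point arguments appear in~\cite{CLB}. Fix $z,z'\in\Z$, and let $a(p)=\E A(S)$ under $\D=p\delta_z+(1-p)\delta_{z'}$. Let $\Delta_i$ be the difference between the outputs when $z_i$ is set to $z$ and to $z'$. Then
\[
a'(p)=\sum_i\E\Delta_i,\qquad \estab=\frac{2p(1-p)}n\sum_i\E\|\Delta_i\|^2 .
\]
By Cauchy--Schwarz, $\|a'(p)\|\le n\sqrt{\sigma/(2p(1-p))}$. Integration over $[0,1]$ gives
\[
\|A(z,\dots,z)-A(z',\dots,z')\|\le\pi n\sqrt{\sigma/2}.
\]
The point $A(z,\dots,z)$ is an $\epsilon$-minimizer of $f(\cdot,z)$. Hence the single point $w=A(z',\dots,z')$ satisfies $f(w,z)\le f(v,z)+\epsilon+\pi Gn\sqrt{\sigma/2}$ for all $z\in\Z$ and $v\in\W$. Integrating over $z$ completes the proof.\qed

\subsection{Averaging over Large Subsamples}
The stability half of the next lemma is an i.i.d.\ version of the bagging bound of~\cite{SBW}.

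\begin{lemma}\label{lem:bag}
Let $1\le k\le n/2$ and $N=n-k$. Let $V:\Z^N\to\W$ be symmetric and return an $\epsilon$-minimizer of the empirical risk on every input. Suppose that resampling any $j\le k$ of its inputs changes its output with probability at most $\nu$. Then $A(S)=\binom nN^{-1}\sum_{|I|=N}V(S_I)$, where $S_I=(z_i)_{i\in I}$, is symmetric and satisfies
\[
\estab\le\frac1k,\qquad\eopt\le\epsilon+\frac{2k}n+\beta\nu .
\]
\end{lemma}
\begin{proof}
Write the orthogonal Hoeffding decomposition $V=\sum_{U\subseteq[N]}\phi_{|U|}(z_U)$, and put $\tau_r=\E\|\phi_r\|^2$. Then $\sum_r\binom Nr\tau_r=\E\|V\|^2\le1$. The decomposition of $A$ is $\sum_{U\subseteq[n],\,|U|\le N}\theta_{|U|}\phi_{|U|}(z_U)$, where $\theta_r=\binom Nr/\binom nr\le e^{-rk/n}$. Consequently
\[
\estab=\frac2n\sum_rr\binom nr\theta_r^2\tau_r=\frac2n\sum_rr\theta_r\binom Nr\tau_r\le\frac2n\max_{r\ge0}re^{-rk/n}\le\frac1k .
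\]
Let $I,I'$ be independent uniform $N$-subsets of $[n]$. Since $|R_S-R_{S_I}|\le k/n$, the point $V(S_I)$ is an $(\epsilon+2k/n)$-minimizer of $R_S$. Since $|I\setminus I'|\le k$,
\[
\E\Var\big(V(S_I)\mid S\big)=\tfrac12\E\|V(S_I)-V(S_{I'})\|^2\le2\nu .
\]
Now apply \eqref{eq:jensen} to $R_S$, conditionally on $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Theorem~\ref{thm:lower} gives all three lower bounds, and a constant algorithm gives (a).

If $\epsilon>\eavg$, choose $B:\Z^m\to\W$ with $R(\E[B(S)])-R^*\le\epsilon$ for every $\D$. Let
\[
A(S)=n^{-m}\sum_{i_1,\dots,i_m\in[n]}B(z_{i_1},\dots,z_{i_m}).
\]
This is the mean of $B$ under the empirical distribution, so $R_S(A(S))-R_S^*\le\epsilon$. Replacing one example affects at most a fraction $m/n$ of the terms. Hence $\estab\le4m^2/n^2$.

If $\epsilon>\elearn$, choose $\epsilon'\in(\elearn,\epsilon)$. Apply Lemma~\ref{lem:bag} to the rounded ERM of accuracy $\epsilon'$, with $k=\lceil n/(\log n)^C\rceil$ and $C=2\cdot4^K+3$. By Theorem~\ref{thm:erm}, we may take $\nu=o(1)$ uniformly in $\D$. For large $n$ we obtain $\eopt\le\epsilon$ and $\estab\le(\log n)^C/n$.\qed

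\section{Rounded ERM: Proof of Theorem~\ref{thm:erm} and Theorem~\ref{thm:cube}}\label{app:cube}
We work in the setting of Theorem~\ref{thm:cube} and put $\ell=1+m+\log M$. A small perturbation of the $b_h$ makes all scores distinct at every $x$ without changing $F$, so we assume that there are no ties. Write $x^i=x^{\{i\}}$, and define
\[
\Delta(h,h')=\{i:c_{h,i}\ne c_{h',i}\},\qquad\dist(h,h')=|\Delta(h,h')| .
\]

A \emph{switch} in direction $i$ is an unordered pair $\{x,x^i\}$ with $F(x)\ne F(x^i)$. Its \emph{mass} is $2^{-n}$ and its \emph{length} is $\dist(F(x),F(x^i))$. It is \emph{regular} if $i\notin T_{F(x)}\cup T_{F(x^i)}$. The irregular switches have total mass at most $m$.

In a regular switch, both winners are available at both points, and the difference of their scores changes sign. This has two consequences.
\begin{enumerate}
\item[(R1)] The winner at $x_i=0$ has a strictly larger $i$-th coefficient than the winner at $x_i=1$.
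\item[(R2)] At both points, the two scores differ by less than $K$.
\end{enumerate}

Let $\Phi(r)$ be the total mass of the regular switches of length at most $r$. Let $\mathcal E_r$ be the set of $x$ at which some available $h$ satisfies $L_h(x)<L_{F(x)}(x)+K$ and $\dist(F(x),h)>r$. By (R2), both points of a regular switch of length greater than $r$ lie in $\mathcal E_r$. Define the finite quantities
\[
\alpha=\sup_{r>0}\frac{\Phi(r)}{\sqrt r},\qquad\kappa=\sup_{r>0}\sqrt r\,\P(\mathcal E_r).
\]
We first bound $\kappa$ in terms of $\alpha$, and then use that bound to control $\alpha$.

\subsection{Near-Ties Produce Switches}
\begin{lemma}\label{lem:ties}
With $\Lambda=8\cdot12^K$, we have $\kappa\le\Lambda^2(\alpha+\ell)$.
\end{lemma}
\begin{proof}
Fix $r\ge72\ell$. Let $H(x)$ be the available candidate of smallest score in the shell $r<\dist(F(x),\cdot)\le2r$. Put $\gamma(x)=L_{H(x)}(x)-L_{F(x)}(x)>0$, with $\gamma(x)=\infty$ if there is no such candidate. Let $p_j=\P(\gamma<j)$, so that $p_0=0$.

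Call $i$ \emph{helpful} at $x$ if $i\notin T_{F(x)}\cup T_{H(x)}$ and flipping $x_i$ lowers the difference $L_{H(x)}-L_{F(x)}$, with the two candidates held fixed. The decrease is then at least $1$. At most $2r$ coordinates are helpful at $x$.

For a fixed ordered pair $(h,h')$ at distance greater than $r$, the number of flips that lower $L_{h'}-L_h$ is binomial with parameters $\dist(h,h')$ and $1/2$. By Hoeffding's inequality it is at least $r/3$ for all such pairs, except with probability $M^2e^{-r/18}\le e^{-r/36}\le36/r$. Outside this exception, every $x$ with $\gamma(x)<\infty$ has at least $r/3-2m\ge r/4$ helpful coordinates.

Fix $1\le j\le K$. Give mass $2^{-n}$ to each pair $(x,i)$ with $\gamma(x)<j$ and $i$ helpful at $x$. The total mass is at least $\frac r4(p_j-36/r)$. We bound it from above in two cases.

Suppose first that $F(y)=F(x)$, where $y=x^i$. Then $H(x)$ is available at $y$, so $\gamma(y)\le\gamma(x)-1<j-1$. Moreover, $i\in T_{H(y)}\cup\Delta(F(y),H(y))$. Otherwise $H(y)$ would be available at $x$ with gap $\gamma(y)<\gamma(x)$, contradicting the choice of $H(x)$. Each $y$ therefore arises from at most $m+2r\le3r$ pairs, and these pairs have mass at most $3rp_{j-1}$.

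In the other case $\{x,x^i\}$ is a switch, and each switch arises from at most two pairs. Irregular switches contribute at most $2m$. Regular switches of length at most $\Lambda^2r$ contribute at most $2\alpha\Lambda\sqrt r$. A longer regular switch has $x\in\mathcal E_{\Lambda^2r}$, so these contribute at most $2r\,\P(\mathcal E_{\Lambda^2r})\le2\kappa\sqrt r/\Lambda$.

Since $(8m+36)/r\le8\ell/\sqrt r$, we conclude that
\[
p_j\le12p_{j-1}+\frac{8\Xi}{\sqrt r},\qquad\text{where }\ \Xi=\frac\kappa\Lambda+\alpha\Lambda+\ell .
\]
Hence $p_K\le12^K\Xi/\sqrt r$. Summing over the shells at $r,2r,4r,\dots$ gives
\[
\sqrt r\,\P(\mathcal E_r)\le4\cdot12^K\,\Xi=\Lambda\Xi/2 .
\]
This also holds for $r<72\ell$, because then $\sqrt r\le9\ell$. Thus $\kappa\le(\kappa+\alpha\Lambda^2+\ell\Lambda)/2$, and the lemma follows.
\end{proof}

\subsection{Bounding the Mass of Switches}
The next lemma assigns each disagreement between nearby candidates to one of the two, with a small total weight per candidate. It is a fractional form of clustering by exponential shifts~\cite{MPX}.

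\begin{lemma}\label{lem:weights}
For every $r>0$ there are $v_{h,i}\ge0$ such that $\sum_iv_{h,i}\le r\log M$ for every $h$, and $v_{h,i}+v_{h',i}\ge e^{-2}$ whenever $\dist(h,h')\le r$ and $i\in\Delta(h,h')$.
\end{lemma}
\begin{proof}
Define the probability distribution $\pi_h(g)=e^{-\dist(h,g)/r}/Z_h$ on the candidates, and note that $Z_h\ge1$. Set $v_{h,i}=\pi_h\{g:i\in\Delta(h,g)\}$. The entropy of $\pi_h$ equals $\frac1r\sum_iv_{h,i}+\log Z_h$ and is at most $\log M$. This proves the first claim. If $\dist(h,h')\le r$, the triangle inequality gives $\pi_{h'}\ge e^{-2}\pi_h$. If also $i\in\Delta(h,h')$, then every $g$ differs at $i$ from $h$ or from $h'$. This proves the second claim.
\end{proof}

\begin{lemma}\label{lem:paths}
We have $\alpha\le C_K\ell^{2^K}$.
\end{lemma}
\begin{proof}
We may assume that $\alpha\ge\ell$, so that $\kappa\le2\Lambda^2\alpha$ by Lemma~\ref{lem:ties}. Regular switches have positive integer lengths, so $\Phi(r_0)=\alpha\sqrt{r_0}$ for some integer $r_0\ge1$.

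\emph{Step 1: switches form short paths.} For each $i$, form a directed multigraph on the candidates. It has one edge for each regular switch in direction $i$, from the winner at $x_i=0$ to the winner at $x_i=1$. At every vertex, match as many incoming edges as possible with outgoing edges. By (R1), this partitions the edges into directed paths of at most $K$ edges each. The number of paths with an end at $h$ is the absolute difference between the out-degree and the in-degree of $h$. Give each path mass $2^{-n}$.

If the irregular switches were included, out-degree minus in-degree at $h$ would equal $2^n\,\E[\one\{F(x)=h\}(1-2x_i)]$. Now take any sets $U_h\subseteq[n]$ of size at most $u$. The paths that have an end $h$ and a direction in $U_h$ have total mass at most
\begin{equation}\label{eq:ends}
\sum_h\sum_{i\in U_h}\big|\E[\one\{F(x)=h\}(1-2x_i)]\big|+2m\le\sqrt{2u\log M}+2m .
\end{equation}
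Indeed, for suitable fixed signs $s_{h,i}$ the double sum is at most $\E\max_h\sum_{i\in U_h}s_{h,i}(1-2x_i)$. This is the expected maximum of $M$ Rademacher sums, each with at most $u$ terms.

\emph{Step 2: marked paths.} Mark every path that contains an edge of length at most $r_0$. The marked paths have total mass
\[
\mu\ge\alpha\sqrt{r_0}/K .
\]
Let $\mu_{h,i}$ be the mass of the marked paths in direction $i$ that visit $h$. Then $\sum_{h,i}\mu_{h,i}\le(K+1)\mu$. For each $h$, order the coordinates by decreasing $\mu_{h,i}$, and let $U_h(u)$ consist of the first $\min\{\lfloor u\rfloor,n\}$ of them. Then
\begin{equation}\label{eq:light}
\mu_{h,i}\le\frac1u\sum_{i'}\mu_{h,i'}\qquad\text{for }i\notin U_h(u).
\end{equation}
For a number $\Gamma\ge2$ to be chosen, define
\[
u_j=\Gamma r_j,\qquad r_{j+1}=\Gamma u_j^2/r_0,\qquad j=0,\dots,K-1 .
\]
Thus $r_j=r_0\Gamma^{3(2^j-1)}$ and $r_{j+1}\ge2r_j$. Call a vertex $h$ of a path in direction $i$ \emph{$j$-heavy} if $i\in U_h(u_j)$.

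\emph{Step 3: discarding paths.} For each $0\le j<K$ we discard two kinds of marked paths.

A path is of the first kind if it has two distinct vertices $h,h'$ at distance at most $r_j$, neither of which is $j$-heavy. By (R1), its direction $i$ lies in $\Delta(h,h')$. Lemma~\ref{lem:weights} with $r=r_j$ gives $1\le e^2(v_{h,i}+v_{h',i})$. By \eqref{eq:light}, these paths have mass at most
\[
e^2\sum_h\sum_{i\notin U_h(u_j)}v_{h,i}\,\mu_{h,i}\le e^2\,\frac{r_j\log M}{u_j}\,(K+1)\mu=\frac{e^2(K+1)\log M}{\Gamma}\,\mu .
\]

A path is of the second kind if it has an edge of length greater than $r_{j+1}/2$ with a $j$-heavy endpoint. Such an edge is a switch $\{x,x^i\}$ with $x\in\mathcal E_{r_{j+1}/2}$ and $i\in U_{F(x)}(u_j)$. These paths have mass at most
\[
u_j\,\kappa\sqrt{2/r_{j+1}}=\kappa\sqrt{2r_0/\Gamma}\le2\Lambda^2K\sqrt{2/\Gamma}\;\mu .
\]
Choose $\Gamma=C_K'\ell$, with $C_K'$ so large that the total discarded mass is at most $\mu/2$.

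\emph{Step 4: every remaining marked path has a $(K-1)$-heavy end.} Suppose that some remaining path does not. We show by induction that, for $j=0,\dots,K$, it has a subpath of $j+1$ edges whose lengths sum to at most $r_j$. For $j=0$, take an edge of length at most $r_0$.

Given such a subpath with $j<K$, its two ends are at distance at most $r_j$. The path is not of the first kind, so one of these ends is $j$-heavy. That vertex is also $(K-1)$-heavy, so it is not an end of the whole path. We can therefore extend the subpath by one edge at that vertex. The path is not of the second kind, so the new edge has length at most $r_{j+1}/2$. The new sum is at most $r_j+r_{j+1}/2\le r_{j+1}$.

At $j=K$ the subpath has $K+1$ edges, which is impossible.

\emph{Step 5: conclusion.} By Step 4 and \eqref{eq:ends},
\[
\frac{\alpha\sqrt{r_0}}{2K}\le\frac\mu2\le\sqrt{2u_{K-1}\log M}+2m,\qquad u_{K-1}=r_0\Gamma^{3\cdot2^{K-1}-2}.
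\]
Dividing by $\sqrt{r_0}\ge1$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}
Let $s(x)$ be the number of switches that contain $x$. For $r=1,2,4,\dots$ with $r<2n$, let $s_r(x)$ count the regular ones with length in $(r/2,r]$. Then
\[
\E s_r\le2\alpha\sqrt r,\qquad\P(s_r>0)\le\P(\mathcal E_{r/2})\le\kappa\sqrt{2/r}.
\]
Cauchy--Schwarz gives $\E\sqrt{s_r}\le2\sqrt{\alpha\kappa}$. The number of irregular switches that contain $x$ has mean at most $2m$. By subadditivity of the square root and Lemmas~\ref{lem:ties} and~\ref{lem:paths},
\begin{equation}\label{eq:boundary}
\E\sqrt{s(x)}\le C_K\ell^{2^K}\log(2n).
\end{equation}

Talagrand's inequality~\cite{Tal} states that, for a universal constant $C$, every $E\subseteq\{0,1\}^k$ satisfies
\[
\P(E)\big(1-\P(E)\big)\le C\,\E\Big[\one_E(x)\sqrt{\#\{i:x^i\notin E\}}\Big].
\]
Fix $J$, and obtain $y$ from $x$ by drawing the coordinates in $J$ afresh. Condition on the other coordinates and sum the inequality over the level sets of $F$. This gives $\P(F(x)\ne F(y))\le C\,\E\sqrt{s^J(x)}$, where $s^J(x)$ counts the switches at $x$ with direction in $J$. The pair $(x^J,y)$ has the same law as $(x,y)$, so
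\[
\P\big(F(x)\ne F(x^J)\big)\le2C\,\E\sqrt{s^J(x)} .
\]
For a uniform $k$-subset $J$, Jensen's inequality gives $\E_J\sqrt{s^J(x)}\le\sqrt{s(x)k/n}$. Now apply \eqref{eq:boundary}.\qed

\subsection{Proof of Theorem~\ref{thm:erm}}
Apply \eqref{eq:B} to the empirical distribution of $S$. It shows that some $B(z_{i_1},\dots,z_{i_m})$ has empirical risk at most $R_S^*+\epsilon-1/K$. Since $0\le f-\lfloor Kf\rfloor/K\le1/K$, the point $\widehat W(S)$ is an $\epsilon$-minimizer.

Draw $2n$ independent examples $z_i^0,z_i^1$, and put $S_x=(z_1^{x_1},\dots,z_n^{x_n})$. For each $J$, the pair $(S_x,S_{x^J})$ has the law of $(S,S^J)$. By symmetry, the probability to be bounded depends only on $|J|$. We may therefore take $J$ uniform among the sets of that size.

Condition on the $2n$ examples. A candidate is a tuple $h=((i_1,e_1),\dots,(i_m,e_m))$ in $([n]\times\{0,1\})^m$ for which the constraints $x_{i_j}=e_j$ are consistent. It is available when these constraints hold. Its model and its score are
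\[
w(h)=B(z_{i_1}^{e_1},\dots,z_{i_m}^{e_m}),\qquad L_h(x)=\sum_i\big\lfloor Kf(w(h),z_i^{x_i})\big\rfloor+K\sum_ix_i .
\]
The last term is common to all candidates and places the coefficients in $\{0,\dots,2K\}$. Order the candidates by the index of $w(h)$ in $\{w_1,w_2,\dots\}$, and arbitrarily among equal indices. Then $\widehat W(S_x)=w(F(x))$. Theorem~\ref{thm:cube}, with $2K$ in place of $K$ and $M\le(2n)^m$, gives the bound.\qed

\section{Finite Dimension: Proof of Theorem~\ref{thm:finite}}\label{app:finite}
\paragraph{Part (a).} Let $V$ be ERM on $N$ examples over a fixed $\epsilon/(2G)$-net $w_1,\dots,w_M$ of $\W$, with ties resolved by index. We use the block argument of Peres~\cite{Peres}. Take $t=\lfloor N/j\rfloor$ disjoint blocks of $j$ examples. Draw two independent versions of each block, and select between them with $t$ uniform bits.

Given the examples, the comparison between two net points is a linear threshold function of the bits. Its total influence is therefore at most $\sqrt t$~\cite{OD}. The blocks are exchangeable, so resampling $j$ examples changes $V$ with probability at most $M^2/\sqrt{\lfloor N/j\rfloor}$.

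Apply Lemma~\ref{lem:bag} with $k=\lfloor\delta n\rfloor$ and a sufficiently small constant $\delta$. It gives $\sigma_n(\epsilon)=O(1/n)$ for every $\epsilon>0$. Theorem~\ref{thm:lower} then gives $\elearn=0$ and the matching lower bound.

\paragraph{Part (b).} The set $\mathcal R$ is compact by the Arzel\`a--Ascoli theorem. A finite net of $\W$ shows that $\E\|R_S-R\|_\infty\to0$ uniformly in $\D$. Given a continuous $s$, put $B(S)=s(R_S)$. By uniform continuity, $\E[B(S)]\to s(R)$ uniformly in $\D$ as $m\to\infty$. Hence $\eavg$ is at most the stated infimum.

Conversely, suppose that $R(\E[B(S)])-R^*\le\epsilon$ for every $\D$, and let $\eta>0$. Cover $\mathcal R$ by open $\eta$-balls centered at the risks of finitely many distributions $\D_j$. Let $(\psi_j)$ be a subordinate partition of unity. For $R\in\mathcal R$, the risk of the mixture $\sum_j\psi_j(R)\D_j$ is within $\eta$ of $R$. Define $s(R)$ as the mean of $B$ under this mixture. It is a polynomial in the numbers $\psi_j(R)$, so $s$ is continuous. It also satisfies $R(s(R))-R^*\le\epsilon+2\eta$.

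\paragraph{Part (c).} Take an $\eta$-net $w_1,\dots,w_M$ and independent seeds $\xi_j$, uniform on $[0,\eta]$. Output $\sum_j\pi_jw_j$, where the weights $\pi_j\propto\exp(-\lambda(R_S(w_j)+\xi_j))$ sum to one. Replacing one example changes each weight by a factor of at most $e^{2\lambda/n}$. Hence $\estab\le(e^{2\lambda/n}-1)^2$.

For each $S$, the numbers $R_S(w_j)+\xi_j$ are pairwise $\gamma$-separated except with probability $M^2\gamma/\eta$. When they are, the output is within $2Me^{-\lambda\gamma}$ of a $(G+1)\eta$-minimizer of $R_S$. Thus
\[
\eopt\le(G+1)\eta+M^2\gamma/\eta+2GMe^{-\lambda\gamma}.
\]
Choose $\eta$, then $\gamma$, then $\lambda$, all independently of $n$.\qed

\section{The Price of Symmetry: Proof of Theorem~\ref{thm:log}}\label{app:log}
\paragraph{Part (a).} As in~\cite{SSSS}, let $A(S)=B(z_1,\dots,z_m)$, with $B$ from \eqref{eq:B}. Then $\estab\le4m/n$. By exchangeability, $\eopt$ is unchanged if $B$ is run on $m$ examples drawn from $S$ without replacement. That draw is within $m^2/n$ in total variation of a draw with replacement. Applying \eqref{eq:B} to the empirical distribution gives $\eopt\le\epsilon-1/K+m^2/n$, which is at most $\epsilon$ for large $n$.

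\paragraph{Part (b).} We use small-set expansion, a consequence of hypercontractivity for product measures~\cite{DSC,OD}. There is a universal $c_0>0$ with the following property. Let $y$ have independent bits with means in $[1/4,3/4]$, and obtain $y'$ by resampling each bit independently with probability $\delta$. Then every set $E$ satisfies
\begin{equation}\label{eq:sse}
\P(y\in E,\ y'\in E)\le\P(y\in E)^{1+c_0\delta}.
\end{equation}
Put $\delta=30/(c_0\log n)$. Suppose that $n$ is large, and that a symmetric $A$ has $\eopt\le10^{-3}$ and $\estab\le\sigma\triangleq10^{-5}/(\delta n)$ for every $\D$. We will show that the rank of the selected threshold is both concentrated and spread out, which is a contradiction.

\emph{Step 1: the distribution.} Let $t(S)$ be the index of the coordinate of $A(S)$ that exceeds $3/4$, and let $\rho(S)=\#\{i:x_i<t(S)\}$ be its rank. If there is no such coordinate, set both equal to $\bot$. Color each $n$-subset of $\mathbb N$ by the function that maps its labels, listed in increasing order of position, to $\rho$. There are finitely many colors. By Ramsey's theorem there is an infinite set $\{a_1<a_2<\cdots\}$ all of whose $n$-subsets have the same color $\chi:\{0,1\}^n\to\{0,\dots,n,\bot\}$.

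Define $\D$ as follows. Draw $U$ uniformly from $(0,1]$, set $x=a_{\lceil2n^3U\rceil}$, and let $y=1$ with probability $1/4+U/2$. With probability $1-o(1)$ the positions in $S$ are distinct. In that case symmetry gives $\rho(S)=\chi(y_{(1)},\dots,y_{(n)})$, where the labels are sorted by the values $U_i$.

\emph{Step 2: the selected threshold persists.} A threshold $t$ with $\theta_t\triangleq\P(x<t)$ has classification error $3/8+(\theta_t-1/2)^2/2$. The risk of $A(S)$ is at least the error of $t(S)$, and it equals $1$ if $t(S)=\bot$. Also $R^*=3/8$. Call $t$ \emph{central} if $t\ne\bot$ and $\theta_t\in[1/4,3/4]$. By \eqref{eq:excess} and Markov's inequality,
\[
\P\big(t(S)\text{ is not central}\big)\le32\,(10^{-3}+8\sqrt\sigma)\le0.04 .
\]
Two points of $\W$ that exceed $3/4$ in different coordinates are at distance at least $(3-\sqrt7)/4>1/12$. Consequently, if $S'$ has the law of $S$ and $\E\|A(S)-A(S')\|^2\le10^{-5}$, then
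\begin{equation}\label{eq:persist}
\P\big(t(S)\text{ is central and }t(S')=t(S)\big)\ge1-0.08-144\cdot10^{-5}\ge0.9 .
\end{equation}

\emph{Step 3: the rank is concentrated.} Write $\mathbf U=(U_1,\dots,U_n)$. Let $J$ contain each index independently with probability $\delta$. Obtain $S'$ by resampling the labels in $J$ conditionally on $\mathbf U$. Conditioning on more variables reduces the expected conditional variance. For fixed $J$, \eqref{eq:ES} therefore gives
\[
\E\|A(S)-A(S')\|^2=2\,\E\Var\big(A(S)\mid\mathbf U,(y_i)_{i\notin J}\big)\le|J|\sigma .
\]
The average over $J$ is at most $\delta n\sigma=10^{-5}$, so \eqref{eq:persist} applies.

Call $t\in\mathbb N$ \emph{likely} if $\P(t(S)=t\mid\mathbf U)\ge n^{-1/10}$. Sum \eqref{eq:sse} over the thresholds that are not likely. The probability that $t(S)=t(S')$ is one of them is at most $n^{-c_0\delta/10}=e^{-3}<0.1$. Hence $t(S)$ is likely with probability at least $0.8$.

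Given $\mathbf U$, the sorted labels have a product law $P_{\mathbf U}$ with means $p_j=1/4+U_{(j)}/2$. Let $\bar P$ be the product law with means $q_j=1/4+j/(2n+2)$. By Cauchy--Schwarz, every set $E$ satisfies
\[
P_{\mathbf U}(E)^2\le\bar P(E)\prod_j\Big(1+\frac{(p_j-q_j)^2}{q_j(1-q_j)}\Big)\le\bar P(E)\exp\Big(\frac43\sum_j\Big(U_{(j)}-\frac j{n+1}\Big)^2\Big).
\]
The last sum has mean $\sum_j\Var U_{(j)}\le1/4$. By Markov's inequality, the exponential is at most $n^{1/10}$ with probability $1-o(1)$.

Suppose that this bound holds and that the positions are distinct. The rank $r$ of a likely threshold then satisfies $P_{\mathbf U}(\chi=r)\ge n^{-1/10}$. It therefore belongs to the deterministic set
\[
\mathcal J=\big\{r\in\{0,\dots,n\}:\bar P(\chi=r)\ge n^{-3/10}\big\},\qquad|\mathcal J|\le n^{3/10}.
\]
We conclude that $\P(\rho(S)\in\mathcal J)\ge0.8-o(1)$.

\emph{Step 4: the rank is spread out.} Now let $S'=S^J$ for a fixed $J$ of size $\lfloor\delta n\rfloor$. By \eqref{eq:ES}, inequality \eqref{eq:persist} applies again. Condition on $S$, with $t(S)$ central. The number of positions in $S'$ below $t(S)$ is a constant plus a binomial variable with parameters $|J|$ and $\theta_{t(S)}\in[1/4,3/4]$. It lies in $\mathcal J$ with probability $O(n^{3/10}/\sqrt{\delta n})=o(1)$.

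On the event in \eqref{eq:persist}, this number equals $\rho(S')$. Hence $\P(\rho(S')\in\mathcal J)\le0.1+o(1)$. Since $S'$ has the law of $S$, this contradicts Step 3. Therefore $\sigma_n(10^{-3})\ge10^{-5}c_0\log(n)/(30n)$ for all sufficiently large $n$.\qed

\end{document}
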